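# CAPACITY FORCES FACT-SPECIFIC INFORMATION SURPLUS IN NOISY PARAMETER GROUPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Must a model that stores facts efficiently keep them in the dependence between its parameters? We answer this question at the Shannon limit, for every architecture and training algorithm. A model is trained on independent binary facts, and its weights are observed in Gaussian noise at signal-to-noise ratio $P$. Suppose that the facts remain recoverable and that their number approaches the capacity of the noisy weights. Then, for almost every fact and almost every division of the weights into two groups, the information in the pair exceeds the sum of the separate informations by at least $\sigma(P)-o(1)$. Here $\sigma(P)$ is the entropy of the sign of a Gaussian variable given its noisy observation. The constant is sharp at every noise level. It equals $1/(2\ln2)\approx0.72$ bit at $P=1$ and approaches the whole bit as $P\to0$. A positive bound also holds for bounded or quantized weights. The proof extends Borell's noise-stability theorem from Gaussian vectors to the message bits of arbitrary capacity-achieving codes. For rates up to one bit per coordinate, this also determines the least bit error rate of such codes at every signal-to-noise ratio below their threshold.

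## 1 INTRODUCTION

Two lines of work ask how many facts a network can hold (Allen-Zhu & Li, 2025) and where an individual fact is held (Meng et al., 2022; Hase et al., 2023). Anonymous (2026) approaches the second question through the *fact-specific information surplus*: what two noisy parameter groups reveal about a fact together, less what each reveals alone. That study certifies lower bounds of order $10^{-4}$ bit for small transformers trained on three facts. It leaves open whether the surplus can be large, whether it persists with many facts, and which property of a learner would require it.

We show that efficient use of noisy weights is such a property. We treat training as an arbitrary map from $n$ facts to $d$ weights, and assume that the facts survive the noise and nearly fill the capacity of the weights. At half a bit per weight, the conclusion is

$$\boxed{I(\text{fact};\text{both groups})\ \ge\ I(\text{fact};\text{group 1})+I(\text{fact};\text{group 2})+\frac1{2\ln2}-o(1)}$$

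for almost all facts and divisions, and the constant cannot be increased. The hypotheses involve only a recall error and a weight variance. No enumeration of the $2^n$ trained states is needed.

The constant is the one that Borell's theorem would give if the weights were independent Gaussians. They are not: they take finitely many values, and their noisy observation determines the facts. Capacity implies only that this observation is within relative entropy $o(n)$ of a Gaussian law, which permits the two laws to be almost singular. We overcome this by following the posterior of every fact as the observation precision grows. After a vanishing fraction of the facts is revealed, most posteriors move no faster than the posterior of a Gaussian sign. For the whole model, this comparison must fail at the decoding threshold. The last step shows that a random group has no such jump at that same precision.

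## 2 RELATED WORK

Fan & Mysore (2026) find synergy between synapses of Hebbian networks using analytic approximations. Liardi et al. (2026) show that synergy dominates on average in large random systems. These results and that of Anonymous (2026) concern particular models or ensembles, whereas our bound covers every sufficiently efficient learner. Positive surplus lower-bounds synergy in any nonnegative partial information decomposition (Williams & Beer, 2010). Our measure of storage cost is the description length of noisy weights (Hinton & van Camp, 1993).

Good channel codes have nearly capacity-achieving output laws (Shamai & Verdú, 1997; Polyanskiy & Verdú, 2014). Below threshold, their transmitted symbols have the mean-square error of Gaussian inputs (see Bustin & Shamai, 2013). Message bits are arbitrary functions of the codeword, and their behavior is the subject of graceful degradation (Roozbehani & Polyanskiy, 2019). The general converses we know follow the auxiliary-variable method of Reznic et al. (2006); see Kochman et al. (2020, Theorem 2). When the better receiver decodes at capacity, that bound on the other receiver's error vanishes as the two noise levels meet. Theorem 2 gives a positive limit.

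For exactly Gaussian inputs, halfspaces are the most stable and most informative sets of a given measure (Borell, 1985; Kindler et al., 2015). We adapt Eldan's (2015) stochastic proof and a mean comparison in the manner of Hajek (1985). Revealing variables to reduce correlations is due to Montanari (2008) and Raghavendra & Tan (2012). The threshold argument uses the smoothness of Gaussian estimation (Guo et al., 2011); Jiang & Zhang (2009) give related bounds on score differences. The matching construction is a form of systematic coding (Shamai et al., 1998).

## 3 PROBLEM FORMULATION

**Facts, weights, and observations.** Let $U$ be uniform on $\{0,1\}^n$. An architecture, a training procedure, and a fixed realization of its randomness determine a map $w:\{0,1\}^n\to\mathbb R^d$. We call any such map a *memory*. With an independent standard Brownian motion $B$ in $\mathbb R^d$, put

$$X=w(U),\qquad Y(t)=tX+B(t),\qquad Y=Y(1).\tag{1}$$

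Thus $Y(t)$ reveals the weights with noise variance $1/t$. We call $t=1$ the *design precision*. After centering and noise whitening, this is the channel of Anonymous (2026). For $S\subseteq[d]$, the surplus of fact $k$ is

$$\Delta_k(S)=I(U_k;Y)-I(U_k;Y_S)-I(U_k;Y_{S^c}).\tag{2}$$

Information, entropy, and the binary entropy function $h$ are in bits. Relative entropy $D$ is in nats. We write $\mathsf P$ for laws, $W_2$ for quadratic Wasserstein distance, and $[x]_+=\max(x,0)$. The letter $G$ denotes an independent standard normal variable, with density $\varphi$ and distribution function $\Phi$.

**Storage cost.** Fix $P>0$ and a product prior $\nu=\bigotimes_j\nu_j$ in one of two settings:

- **(G)** $\nu_j=\mathcal N(0,P_j)$ with $P_j\le P$. The weights are unrestricted.
- **(B)** Every $X_j$ and every $\nu_j$ is supported in $[-\sqrt P,\sqrt P]$.

Let $Q=\nu*\mathcal N(0,I_d)$. The cost of the memory is

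$$\mathcal C=\frac{\mathbb E\,D(\mathcal N(X,I_d)\,\|\,Q)}{\ln2}=I(U;Y)+\frac{D(\mathsf P_Y\|Q)}{\ln2}.\tag{3}$$

In (G), with all $P_j=P$ and $\mathbb E\|X\|^2\le Pd$, the cost is at most the Shannon capacity $\frac d2\log_2(1+P)$. In (B), with $\nu_j$ the law of $X_j$, it equals $\sum_jI(X_j;Y_j)$.

**Slack and capacity.** A memory has *slack at most* $\tau\in(0,1)$ if $\mathcal C-I(U;Y)\le\tau n$. Let $\varepsilon$ be the least expected fraction of facts decoded incorrectly from $Y$. It is at most the error of the network's own answers when run with noisy weights. Fano's inequality gives

$$\frac1n\sum_kH(U_k\mid Y)\le h(\varepsilon),\qquad \frac{\mathcal C-I(U;Y)}n\le\frac{\mathcal C}n-1+h(\varepsilon).\tag{4}$$

A sequence of memories is *at capacity* if $\varepsilon\to0$ and $\mathcal C/n\to1$. Its slack then tends to zero. Every capacity-achieving sequence of codes for the Gaussian channel is an example.

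**Uniformity.** In the two theorems and their proofs, $o(1)$ is bounded by a function of $\tau$ that vanishes as $\tau\to0$. The function may depend on parameters declared fixed, but not on $n,d,w,\nu$, or a partition. We write $o(n)$ for $n\cdot o(1)$.

## 4 THE LEAST SURPLUS AT CAPACITY

For $\xi\sim\mathcal N(0,P)$, the posterior probability of $\xi>0$ given $\xi+G$ has the law of $\Phi(\sqrt P\,G)$. Define

$$\sigma(P)=H(\mathbf 1\{\xi>0\}\mid\xi+G)=\mathbb E\,h(\Phi(\sqrt P\,G)).\tag{5}$$

Since $\Phi(G)$ is uniform, $\sigma(1)=1/(2\ln2)$. Put $\kappa(P)=\sigma(P)$ in (G) and $\kappa(P)=e^{-P}$ in (B). Both functions are positive and decrease from $\kappa(0)=1$.

**Theorem 1 (Capacity forces surplus).** *Fix $P,L>0$ and $s\in(0,1)$. Consider a memory with $d\le Ln$ and slack at most $\tau$. Let $S$ contain each coordinate independently with probability $s$. Then*

$$\boxed{\frac1n\sum_{k=1}^n\mathbb E_S\big[\kappa(P)-\Delta_k(S)\big]_+\le h(\varepsilon)+o(1).}\tag{6}$$

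At capacity, Markov's inequality gives $\Delta_k(S)\ge\kappa(P)-o(1)$ outside a set of pairs $(k,S)$ of vanishing probability. The main ingredient applies to every partition, including predefined architectural groups.

**Theorem 2 (Information below the design precision).** *Fix $P>0$ and $t\in(0,1)$, and consider a memory with slack at most $\tau$.*

*(a) For every partition $S_1,\dots,S_m$ of $[d]$,*

$$\frac1n\sum_k\Big[\sum_{i}I(U_k;Y_{S_i}(t))-1+\kappa(tP)\Big]_+=o(1).\tag{7}$$

*(b) In (G), for every fixed continuous convex $f:[0,1]\to\mathbb R$,*

$$\frac1n\sum_k\Big[\mathbb E f\big(\Pr(U_k=1\mid Y(t))\big)-\mathbb E f\big(\Phi(\sqrt{tP}\,G)\big)\Big]_+=o(1).\tag{8}$$

Taking $f(p)=-\min(p,1-p)$ shows that every decoder observing $Y(t)$ has bit error rate at least

$$\frac1\pi\arctan\frac1{\sqrt{tP}}-o(1).\tag{9}$$

For example, a capacity-achieving code of rate $1/2$ gets asymptotically at least a quarter of its message bits wrong after any fixed increase in noise.

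**Proposition 1 (Sharpness).** *For every $P>0$, there are memories at capacity in (G), with $n/d\to\frac12\log_2(1+P)$, such that*

$$\limsup_{d\to\infty}\ \max_{k\le\min(n,d)}\ \max_S\Delta_k(S)\le\sigma(P).$$

*These facts also attain (9) for every fixed $t\in(0,1)$. When $P\le3$, they are all the facts. In (B), there are memories at capacity with weights $\pm\sqrt P$ and $\limsup\max_{k,S}\Delta_k(S)\le e^{-P/2}$.*

A positive fraction of the facts attains the bound at every $P$. Hence $\sigma(P)$ cannot be increased in (6).

## 5 POSTERIOR COVARIANCES

### 5.1 REVEALING A FEW FACTS

Set $\theta=\sqrt\tau$ and $\Lambda=\frac12\ln(1/\theta)$, so $\Lambda\to\infty$. Give each fact an independent rate-one exponential clock, and let $T_u$ be the set of clocks that ring by time $u$. Independently, draw $\gamma$ with density $1/(\Lambda\gamma)$ on $[\theta,\sqrt\theta]$. The side information is

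$$V=(\gamma,T_\gamma,U_{T_\gamma}).$$

Each fact is revealed with probability at most $\sqrt\theta$. Given $\gamma$, the revealed values carry at most $\gamma n$ bits on average. Since $\tau\le\gamma$,

$$\mathbb E\big[D(\mathsf P_{Y\mid V}\|Q)\mid\gamma\big]\le2\gamma n.\tag{10}$$

Let $R\subseteq[d]$ be deterministic, or random and independent of everything above. Put $\mathcal F_t=\sigma(R,V,Y_R(u):u\le t)$ and

$$A_t=\operatorname{Cov}(X_R\mid\mathcal F_t),\qquad K_t=\operatorname{Cov}(U\mid\mathcal F_t),\qquad M_t=\operatorname{Cov}(X_R,U\mid\mathcal F_t).$$

Write $c_k(t)$ for column $k$ of $M_t$, and $p_k(t)=\Pr(U_k=1\mid\mathcal F_t)$. The likelihood of $x$ is proportional to $\exp(\langle x_R,Y_R(t)\rangle-t\|x_R\|^2/2)$. The posterior therefore depends on the observed path only through $Y_R(t)$.

**Lemma 1 (Correlations between facts).** *For every $t$, $\ \mathbb E[\gamma\|K_t\|_F^2]\le n/(16\Lambda)$.*

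*Proof.* For a fixed set $T$, let $K^T=\operatorname{Cov}(U\mid R,Y_R(t),U_T)$ and $F(T)=\mathbb E\operatorname{tr}K^T$. Revealing the bit $U_k$ lowers the conditional variance of $U_l$ on average by $(K^T_{kl})^2/K^T_{kk}\ge4(K^T_{kl})^2$, with $0/0=0$. Hence

$$-\frac d{du}\mathbb EF(T_u)=\sum_k\mathbb E\big[F(T_u)-F(T_u\cup\{k\})\big]\ge4\,\mathbb E\|K^{T_u}\|_F^2.$$

Integrate over $[\theta,\sqrt\theta]$, and use $0\le F\le n/4$ and the density of $\gamma$. □

### 5.2 COMPARISON WITH THE PRODUCT PRIOR

Let $m_t=\mathbb E[X_R\mid\mathcal F_t]$. The innovation $dW=dY_R-m_t\,dt$ is a Brownian motion, and the standard filtering equations are

$$dm_t=A_t\,dW,\qquad dp_k=\langle c_k,dW\rangle.\tag{11}$$

Let $\ell_t$ and $a_t$ be the posterior mean and covariance computed from $Y_R(t)$ under the prior $\nu$, ignoring $V$. In both settings $a_t$ is diagonal and $0\preceq a_t\preceq PI$. Itô's formula gives $d\ell_t=a_t(dY_R-\ell_t\,dt)$. The difference $r_t=m_t-\ell_t$ therefore satisfies

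$$dr_t=-a_tr_t\,dt+(A_t-a_t)\,dW.\tag{12}$$

By Girsanov's theorem, the relative entropy between the true and reference laws of an observation at time $t$ is $\frac12\int_0^t\mathbb E\|r_u\|^2du$. This is the mismatched-estimation identity of Verdú (2010). Applied given $(R,V)$, together with (10), it yields

$$\int_0^1\mathbb E[\|r_t\|^2\mid\gamma]\,dt\le4\gamma n.\tag{13}$$

Applying Itô's formula to $\|r_t\|^2$ in (12) now gives

$$\int_0^t\mathbb E[\|A_u-a_u\|_F^2\mid\gamma]\,du\le\mathbb E[\|r_t\|^2\mid\gamma]+8P\gamma n.\tag{14}$$

Integrating over $t\in[0,1]$,

$$\int_0^1(1-t)\,\mathbb E[\|A_t-a_t\|_F^2\mid\gamma]\,dt\le(4+8P)\gamma n.\tag{15}$$

The error term in the rest of the argument is

$$\Xi_t=\|A_t-a_t\|_F\,\|K_t\|_F.$$

Since the joint covariance of $(X_R,U)$ is positive semidefinite, $M_t=A_t^{1/2}\Omega K_t^{1/2}$ for some $\Omega$ with $\|\Omega\|_{\rm op}\le1$. Thus $\|M_t\|_F^2=\operatorname{tr}(A_t\Omega K_t\Omega^{\mathsf T})$. Write $A_t=a_t+(A_t-a_t)$ and apply the same factorization to any set $\mathcal K$ of facts. This gives

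$$\sum_{k\in\mathcal K}\|c_k(t)\|^2\le P\sum_{k\in\mathcal K}(K_t)_{kk}+\Xi_t.\tag{16}$$

**Lemma 2 (Error below the design precision).** *For fixed $t_0<1$, $\ \mathbb E\int_0^{t_0}\Xi_t\,dt=o(n)$.*

*Proof.* By Cauchy–Schwarz, (15), and Lemma 1, the square of the left side is at most

$$\mathbb E\int_0^{t_0}\frac{\|A_t-a_t\|_F^2}\gamma\,dt\ \cdot\ \mathbb E\int_0^{t_0}\gamma\|K_t\|_F^2\,dt\le\frac{(4+8P)n}{1-t_0}\cdot\frac n{16\Lambda}.\qquad\square$$

**Why the scale is random.** Revealing a fraction $\gamma$ of the facts costs order $\gamma n$ in (15) and reduces $\|K_t\|_F^2$ to order $n/\gamma$. At one scale these effects cancel. Averaging over many scales supplies the factor $1/\Lambda$.

## 6 INFORMATION BELOW THE DESIGN PRECISION

This section proves Theorem 2 at a fixed time $t_0<1$. Throughout, $R=[d]$.

### 6.1 THE SPEED OF A POSTERIOR

Assume (G). Put $v_t=P/(1+tP)$, so that $a_t\preceq v_tI$, and let $J(p)=\varphi(\Phi^{-1}(p))$ with $J(0)=J(1)=0$. The posterior of a Gaussian sign has diffusion coefficient $\sqrt{v_t}\,J(p)$. The following scalar lemma is proved in Appendix A.

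**Lemma 3 (Gaussian deconvolution).** *For each $\beta>0$ there is $b_\beta=b_\beta(P,t_0)$ with the following property. Let $\xi$ be a real square-integrable variable and $F$ a bit of mean $p$ on the same space. For $0\le v\le P$ and $1\le\varsigma\le(1-t_0)^{-1/2}$,*

$$\operatorname{Cov}(\xi,F)\le\sqrt v\,J(p)+\beta+b_\beta\,W_2\big(\xi+\varsigma G,\ \mathcal N(0,v+\varsigma^2)\big).$$

**Lemma 4 (Posterior speed).** *In (G),*

$$\sum_k\mathbb E\int_0^{t_0}\big[\|c_k\|^2-v_tJ(p_k)^2\big]_+dt=o(n).$$

*Proof.* Fix $t\le t_0$ and suppress it where possible.

*Removing large eigenvalues.* Put $b=1/(\gamma\sqrt\Lambda)$. Let $\Pi_A$ project onto the eigenspaces of $A$ with eigenvalue above $2P$, and $\Pi_K$ onto those of $K$ with eigenvalue above $b$. Define

$$M^0=(I-\Pi_A)M(I-\Pi_K),\qquad M^1=M-M^0=\Pi_AM+(I-\Pi_A)M\Pi_K,$$

with columns $c_k^0$ and $c_k^1$. A unit eigenvector $e$ of $A$ with eigenvalue $\lambda>2P$ satisfies $e^{\mathsf T}(A-a)e\ge\lambda/2$. Hence $\|\Pi_AA\|_F\le2\|A-a\|_F$. The factorization of $M$ gives

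$$\|M^0\|_{\rm op}^2\le2Pb,$$

$$\|M^1\|_F^2\le\|\Pi_AA\|_F\|K\|_F+2P\operatorname{tr}(K\Pi_K)\le2\Xi+2P\sqrt\Lambda\,\gamma\|K\|_F^2.$$

Lemmas 1 and 2 imply

$$\mathbb E\int_0^{t_0}\|M^1\|_F^2\,dt=o(n).\tag{17}$$

*Using the remaining observation.* The vector $\widetilde Y=(Y(1)-Y(t))/(1-t)$ is $X$ plus fresh Gaussian noise of variance $\varsigma^2=1/(1-t)$. Under the reference prior, its law given $Y(t)$ is $\widetilde Q=\mathcal N(\ell_t,a_t+\varsigma^2I)$.

The conditional law of $Y(t)$ given $Y(1)$ is that of a Brownian bridge, whatever the input law. The chain rule and (10) therefore give

$$\mathbb E\big[D(\mathsf P_{\widetilde Y\mid\mathcal F_t}\|\widetilde Q)\mid\gamma\big]\le2\gamma n.$$

Talagrand's (1996) inequality states that $W_2^2(\mu,\mathcal N(m,\Sigma))\le2\|\Sigma\|_{\rm op}D(\mu\|\mathcal N(m,\Sigma))$. Let $q_k$ be the $W_2$ distance between the images of $\mathsf P_{\widetilde Y\mid\mathcal F_t}$ and $\widetilde Q$ under $y\mapsto\langle c_k^0,y\rangle$. One coupling serves for all $k$, so

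$$\mathbb E\sum_kq_k^2\le\mathbb E\Big[\|M^0\|_{\rm op}^2\,W_2^2(\mathsf P_{\widetilde Y\mid\mathcal F_t},\widetilde Q)\Big]\le\frac{8P(P+\varsigma^2)\,n}{\sqrt\Lambda}=o(n).\tag{18}$$

*Bounding each column.* Suppose $\|c_k^0\|\ge\beta$ and put $e=c_k^0/\|c_k^0\|$. Apply Lemma 3 given $\mathcal F_t$, with $\xi=\langle e,X-\ell_t\rangle$, $F=U_k$, and $v=e^{\mathsf T}a_te\le v_t$. The covariance is $\langle e,c_k\rangle\ge\|c_k^0\|-\|c_k^1\|$, and the Wasserstein term is at most $q_k/\beta$. Therefore

$$\|c_k\|\le\sqrt{v_t}\,J(p_k)+\beta+2\|c_k^1\|+b_\beta q_k/\beta.$$

This also holds when $\|c_k^0\|<\beta$.

Set $z_k=[\|c_k\|-\sqrt{v_t}J(p_k)]_+$. Use (17) and (18), letting first $\tau\to0$ and then $\beta\to0$, to obtain $\sum_k\mathbb E\int_0^{t_0}z_k^2\,dt=o(n)$. The integrand in the lemma is at most $z_k^2+2\sqrt P\,z_k$, so Cauchy–Schwarz finishes the proof. □

### 6.2 FROM SPEED TO INFORMATION

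**Gaussian prior.** Appendix B proves the following comparison. For a convex polynomial $f$ on $[0,1]$ and $\eta\in(0,1/2)$, there is $b'=b'(f,\eta,P,t_0)$ such that

$$\begin{aligned}\mathbb Ef(p_k(t_0))\le{}&\mathbb Ef(\Phi(\sqrt{t_0P}\,G))+2\sqrt\theta\,\|f\|_\infty+2\eta\|f'\|_\infty\\&+b'\,\mathbb E\int_0^{t_0}\big[\|c_k\|^2-v_tJ(p_k)^2\big]_+dt.\end{aligned}\tag{19}$$

Apply Lemma 4, and then let $\eta\to0$. This proves (8) with $p_k(t_0)$ in place of the posterior given $Y(t_0)$ alone. Bernstein polynomials preserve convexity and converge uniformly, so the same holds for every continuous convex $f$. Jensen's inequality removes $V$ and proves Theorem 2(b).

Keeping $V$ and taking $f=-h$ gives

$$\sum_k\big[\kappa(t_0P)-H(U_k\mid Y(t_0),V)\big]_+=o(n).\tag{20}$$

**Bounded weights.** Equation (20) also holds in (B). Let $\mathcal K$ index its positive terms, and put $g(t)=4\sum_{k\in\mathcal K}\mathbb E(K_t)_{kk}$. Then $g(0)\ge|\mathcal K|-\sqrt\theta\,n$. By (11) and (16),

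$$g'(t)\ge-Pg(t)-4\,\mathbb E\,\Xi_t.$$

Lemma 2 gives $g(t_0)\ge e^{-t_0P}|\mathcal K|-o(n)$. The inequality $h(p)\ge4p(1-p)$ now proves (20).

### 6.3 SUMMING OVER GROUPS

Abbreviate $Y'=Y(t_0)$. The total correlation $D(\mathsf P_{Y'}\|\bigotimes_i\mathsf P_{Y'_{S_i}})$ is at most the divergence of $\mathsf P_{Y'}$ from any product law. By data processing it is at most $D(\mathsf P_Y\|Q)\le\tau n\ln2$. For every fixed set $T$ of facts, it follows that

$$\begin{aligned}\sum_{k\in T}\sum_iI(U_k;Y'_{S_i})&\le\sum_iI(U_T;Y'_{S_i})\le I(U_T;Y')+\tau n\\&\le\sum_{k\in T}I(U_k;Y',U_{T\setminus k})+\tau n.\end{aligned}$$

The first and last steps use independence of the facts. The middle step uses the total correlation bound and subadditivity of conditional entropy.

Take $T=T_\theta\cap\mathcal K$ for a fixed set $\mathcal K$, and average. For $k\in\mathcal K$, the event $k\in T$ has probability $1-e^{-\theta}$ and is independent of $T\setminus k$. Also $T\subseteq T_\gamma$. Thus

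$$\sum_{k\in\mathcal K}\Big(\sum_iI(U_k;Y'_{S_i})-I(U_k;Y',V)\Big)\le\frac{\tau n}{1-e^{-\theta}}=o(n).$$

Choose $\mathcal K$ to index the positive terms and combine with (20). This proves Theorem 2(a). □

## 7 RANDOM GROUPS AT THE DESIGN PRECISION

Theorem 2 cannot extend to $t=1$, where the whole model reveals its facts. We show that Lemma 2 nevertheless extends to $t=1$ for a random group. Its unobserved coordinates supply the additional control.

The next lemma is proved in Appendix C.

**Lemma 5 (Scalar endpoint bound).** *Let $\xi$ be a finitely supported real variable and $\nu_1$ a scalar prior, as in (G) or (B). Let $\mathcal D(t)$ be the relative entropy of $t\xi+B(t)$ from its law under $\nu_1$. For every integer $N\ge1$ there is $c_N=c_N(P)$ such that*

$$\mathcal D'(1)\le c_N\Big(\frac{\mathcal D(1)}\alpha+\alpha^N(1+\mathbb E\xi^2)\Big)\qquad\text{for }0<\alpha\le\frac1{2N}.$$

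**Lemma 6 (No jump in a random group).** *Fix $L>0$ and $s\in(0,1)$. If $d\le Ln$ and $R$ contains each coordinate independently with probability $s$, then $\mathbb E\int_0^1\Xi_t\,dt=o(n)$.*

*Proof.* Let $\mathcal D_j$ be the function in Lemma 5 for the prior $\nu_j$ and the conditional law of $X_j$ given $(V,R\setminus j,Y_{R\setminus j})$. These conditioning variables, together with $X$, are independent of the event $j\in R$.

Because $Q$ is a product, the sum of the marginal divergences from $Q$ is at most the joint divergence. The chain rule and (10) give

$$(1-s)\sum_j\mathbb E[\mathcal D_j(1)\mid\gamma]=\mathbb E\Big[\sum_{j\notin R}D(\mathsf P_{Y_j\mid\mathcal F_1}\|Q_j)\ \Big|\ \gamma\Big]\le2\gamma n.$$

On the event $j\in R$, the scalar mismatched-estimation identity identifies $2\mathcal D_j'(1)$ with the conditional mean square of coordinate $j$ of $r_1$. Hence

$$\mathbb E[\|r_1\|^2\mid\gamma]=2s\sum_j\mathbb E[\mathcal D_j'(1)\mid\gamma].$$

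Next, $d+\mathbb E\|X\|^2=O(n)$. This is immediate in (B). In (G), Talagrand's inequality gives $\mathbb E\|X\|^2\le\mathbb E\|Y\|^2\le2(1+P)d+4(1+P)\tau n$.

Fix $N$, and put $\alpha=\theta^{1/N}$ and $\delta=\alpha^2$. Then $\alpha^N\le\gamma$. For sufficiently small $\tau$, Lemma 5 and the last two displays yield

$$\delta\,\mathbb E[\|r_1\|^2\mid\gamma]\le c\,\alpha\gamma n\le\gamma n,$$

where $c=c(N,P,L,s)$. Add $\delta$ times (14), taken at $t=1$, to (15):

$$\int_0^1(1-t+\delta)\,\mathbb E[\|A_t-a_t\|_F^2\mid\gamma]\,dt\le(5+16P)\gamma n.$$

Cauchy–Schwarz with weight $(1-t+\delta)/\gamma$, followed by Lemma 1, gives

$$\Big(\frac1n\,\mathbb E\int_0^1\Xi_t\,dt\Big)^2\le\frac{(5+16P)\ln(1+1/\delta)}{16\Lambda}.$$

Since $\ln(1/\delta)=4\Lambda/N$, the right side tends to $(5+16P)/(4N)$ as $\tau\to0$. The integer $N$ was arbitrary. □

*Proof of Theorem 1.* Fix $t\in(0,1)$, and let $R$ be $S$ or $S^c$. Equations (11) and (16), with Lemma 6, give

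$$\frac1n\sum_k\mathbb E\big(p_k(1)-p_k(t)\big)^2\le\frac{P(1-t)}4+o(1).$$

Use $|h(p)-h(p')|\le h(|p-p'|)\le2|p-p'|^{1/2}$ and Jensen's inequality to obtain

$$\frac1n\sum_k\mathbb E_S\big[I(U_k;Y_R\mid V)-I(U_k;Y_R(t)\mid V)\big]\le2\big(P(1-t)\big)^{1/4}+o(1).\tag{21}$$

Every bracketed difference is nonnegative.

By (10) and Markov's inequality, with probability $1-o(1)$ over $V$ we have both $|T_\gamma|\le n/2$ and $D(\mathsf P_{Y\mid V}\|Q)\le\theta^{1/4}n$. For such a value of $V$, the unrevealed facts define a memory with slack at most $3\theta^{1/4}$. Apply Theorem 2(a) to this memory. Revealed facts have zero conditional information, and exceptional values of $V$ contribute at most two bits per fact. Averaging, and using $\kappa(tP)\ge\kappa(P)$, gives

$$\frac1n\sum_k\big[I(U_k;Y_S(t)\mid V)+I(U_k;Y_{S^c}(t)\mid V)-1+\kappa(P)\big]_+=o(1)\tag{22}$$

uniformly in $S$.

Finally, $I(U_k;Y_R)\le I(U_k;V)+I(U_k;Y_R\mid V)$ and $I(U_k;V)\le\sqrt\theta$. Combining (4), (21), and (22) bounds the left side of (6) by

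$$h(\varepsilon)+4\big(P(1-t)\big)^{1/4}+o(1).$$

Let $\tau\to0$ and then $t\uparrow1$. □

## 8 SHARPNESS AND CONTROLS

**A memory that stores facts in signs.** Let $\xi$ be symmetric, with finite variance and no atom at zero. Put $I_\xi=I(\xi;\xi+G)$. Let $i(x;y)$ be the information density, in bits, for $d$ independent uses of this input and channel. Choose $\beta_d\to0$ slowly enough that $d\beta_d\to\infty$ and that, under the joint law, $i>d(I_\xi-\beta_d)$ with probability tending to one. Set $n=\lfloor d(I_\xi-2\beta_d)\rfloor$.

Draw independent copies $\xi_j(u)$ of $\xi$, and define

$$w_j(u)=\begin{cases}(2u_j-1)\,|\xi_j(u)|,&j\le\min(n,d),\\ \xi_j(u),&\text{otherwise.}\end{cases}$$

Averaged over the table and a uniform $u$, this vector has independent coordinates distributed as $\xi$. Decode by seeking the unique $u$ with $i(w(u);Y)>d(I_\xi-\beta_d)$. The true assignment passes with probability tending to one.

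The other rows are independent of the true row. For an independent table $\bar w$, we have $\sum_u\mathbb E\,2^{i(\bar w(u);y)}=2^n$ for every $y$. Markov's inequality bounds the probability that a false assignment passes by $2^{n-d(I_\xi-\beta_d)}\to0$.

For $k\le\min(n,d)$, the law of $|X_k|$ given $U_k$ and the table is the empirical law of $2^{n-1}$ independent copies of $|\xi|$. The Dvoretzky–Kiefer–Wolfowitz inequality and a union bound make these laws converge uniformly in $k$. With the law of large numbers for the energy, we can choose deterministic tables such that

$$\varepsilon\to0,\qquad\frac{\mathbb E\|X\|^2}d\to\mathbb E\xi^2,\qquad(U_k,X_k)\Rightarrow(\mathbf 1\{\xi>0\},\xi)\ \text{ uniformly in }k\le\min(n,d).$$

After Gaussian noise is added, the last convergence holds in total variation by Scheffé's lemma. The conditional entropy of the bit therefore converges. One of $S,S^c$ contains coordinate $k$, so

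$$\max_S\Delta_k(S)\le H(U_k\mid Y_k)\longrightarrow H(\mathbf 1\{\xi>0\}\mid\xi+G).\tag{23}$$

*Proof of Proposition 1.* Take $\xi\sim\nu_j=\mathcal N(0,P)$. The cost depends on the table only through $\mathbb E\|X\|^2$, and $\mathcal C/d\to I_\xi=\frac12\log_2(1+P)$. The memories are thus at capacity, and the limit in (23) is $\sigma(P)$. The error of the sign of $Y_k(t)$ converges to the value in (9). If $P\le3$, then $n\le d$.

For (B), take $\xi\sim\nu_j$ uniform on $\{\pm\sqrt P\}$. Then $\mathcal C=dI_\xi$ and $n\le d$. The inequality $h(p)\le2\sqrt{p(1-p)}$ bounds the limit in (23) by $e^{-P/2}$. □

**Neither hypothesis can be dropped.** Concatenate two memories at capacity for disjoint sets of facts, and divide the weights at their boundary. Every surplus is zero, so Theorem 1 cannot hold for all divisions. Theorem 2(a) describes the exceptions: some group's own information must jump at the design precision.

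Next, take a Gaussian random codebook at a rate below half of capacity, with $s=1/2$. By the channel coding theorem, either random half recovers the facts. The mean surplus then tends to $-1$, so recoverability alone does not suffice.

**The error term is not polynomial in the slack.** Keep the prior $\mathcal N(0,P)$, with density $\varphi_P$, and run the construction with $\xi$ of density

$$\frac{(1-\cos\omega x)\,\varphi_P(x)}{1-e^{-P\omega^2/2}}.$$

The Gaussian posterior mean of $\cos\omega x$ has modulus at most $e^{-\omega^2P/(2+2P)}$. The ratio of the output density to the reference density is therefore uniformly $1+O(e^{-c\omega^2})$ for some $c>0$. The limiting slack is $O(e^{-c\omega^2})$.

Put $\psi(x)=-\mathbb E\log_2\Phi\big(\sqrt{P/(1+P)}\,(x+G)\big)$. Cross-entropy bounds the limit in (23) by $\mathbb E\psi(|\xi|)$. Two integrations by parts give

$$\mathbb E\psi(|\xi|)=\sigma(P)+\frac{2\psi'(0)\varphi_P(0)}{\omega^2}+o(\omega^{-2}),\qquad\psi'(0)<0.$$

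Consequently, in (G), the $o(1)$ in (6) is at least of order $1/\ln(1/\tau)$. No inequality with an error polynomial in the slack can yield the sharp constant.

## 9 DISCUSSION AND CONCLUSION

At the capacity of noisy weights, positive surplus does not depend on a particular architecture or training mechanism. A model may assign each fact its own weight, and the sign construction does exactly that. Even so, at least $\sigma(P)$ bits of a typical fact become available only when the two groups are combined.

The result is asymptotic in the slack, and the convergence is necessarily slow. We do not show that gradient-trained transformers reach capacity, and the three-fact experiment of Anonymous (2026) lies outside this regime. For predefined groups we obtain Theorem 2 rather than Theorem 1. The theorems concern information available to an observer, not the computation by which a network retrieves it. The exact constant for bounded weights, and the least surplus at a fixed fraction of capacity, remain open.

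## REPRODUCIBILITY

Sections 5–8 and Appendices A–C contain the proofs. No claim relies on numerical computation.

## AI USE STATEMENT

The results and text were produced by an AI system. The proofs have not been formally verified.

## A PROOF OF THE DECONVOLUTION LEMMA

Write $x=W_2(\xi,\mathcal N(0,v))$ and $y=W_2(\xi+\varsigma G,\mathcal N(0,v+\varsigma^2))$. Consider any admissible sequence with $y\to0$, and pass to a subsequence on which $v$ and $\varsigma$ converge. Dividing characteristic functions by that of $\varsigma G$ shows that $\xi$ converges weakly to the limiting $\mathcal N(0,v)$. Its second moment converges as well, because $\mathbb E\xi^2=\mathbb E(\xi+\varsigma G)^2-\varsigma^2$. Hence $x\to0$.

There is therefore $y_0>0$, depending only on $\beta,P,t_0$, such that $y\le y_0$ implies $x\le\beta$. If $y>y_0$, the triangle inequality gives $x\le y+2\varsigma\le(1+2\varsigma/y_0)y$. In both cases $x\le\beta+b_\beta y$.

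Couple $\xi$ optimally with $\xi'\sim\mathcal N(0,v)$, on a space that also carries $F$. Among events of probability $p$, an upper tail maximizes the integral of $\xi'$. Thus $\operatorname{Cov}(\xi',F)\le\sqrt v\,J(p)$. Cauchy–Schwarz gives $\operatorname{Cov}(\xi-\xi',F)\le x$. □

## B THE MEAN COMPARISON

We prove (19). Put $\lambda=\lambda_t=(v_t/v_{t_0})^{1/2}\ge1$ and $z=\Phi^{-1}(p)$. Define

$$\Psi(t,p)=\mathbb Ef\Big(\Phi\big(\lambda z+\sqrt{\lambda^2-1}\,G\big)\Big),$$

with $\Psi(t,p)=f(p)$ for $p\in\{0,1\}$. The argument of $f$ has mean $p$. Moreover, $\Psi(t_0,p)=f(p)$ and $\Psi(0,\frac12)=\mathbb Ef(\Phi(\sqrt{t_0P}\,G))$.

Gaussian integration by parts gives

$$\lambda\,\partial_\lambda\Psi=(\partial_z^2+z\partial_z)\Psi=J(p)^2\,\partial_p^2\Psi.$$

Since $\lambda'/\lambda=-v_t/2$,

$$\partial_t\Psi+\tfrac12v_tJ(p)^2\,\partial_p^2\Psi=0.\tag{24}$$

Differentiating in $p$ and completing the square gives

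$$\partial_p\Psi=\mathbb Ef'\Big(\Phi\big(z/\lambda+\sqrt{1-\lambda^{-2}}\,G\big)\Big).$$

This is nondecreasing in $p$, so $\Psi$ is convex in $p$. It is $C^{1,2}$ on $[0,t_0]\times[\eta,1-\eta]$, and there $0\le\partial_p^2\Psi\le2b'$ for some $b'$.

Let $\zeta$ be the first time that $p_k\notin(\eta,1-\eta)$, capped at $t_0$. By (11), (24), and Itô's formula,

$$\mathbb E\Psi(\zeta,p_k(\zeta))\le\mathbb E\Psi(0,p_k(0))+b'\,\mathbb E\int_0^{t_0}\big[\|c_k\|^2-v_tJ(p_k)^2\big]_+dt.$$

Unless fact $k$ is revealed, $p_k(0)=1/2$. Hence $\mathbb E\Psi(0,p_k(0))\le\Psi(0,\frac12)+2\sqrt\theta\,\|f\|_\infty$.

On $\{\zeta<t_0\}$, the value $p_k(\zeta)$ is within $\eta$ of an endpoint $e\in\{0,1\}$. Any $[0,1]$-valued variable with this mean has expected distance at most $\eta$ from $e$. Both $\mathbb E[f(p_k(t_0))\mid\mathcal F_\zeta]$ and $\Psi(\zeta,p_k(\zeta))$ are therefore within $\eta\|f'\|_\infty$ of $f(e)$. On $\{\zeta=t_0\}$ they coincide. Combining these bounds proves (19). □

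## C PROOF OF THE SCALAR ENDPOINT BOUND

Let $m_t$ and $\ell_t$ be the true and reference posterior means, so that $2\mathcal D'(t)=\mathbb E(m_t-\ell_t)^2$. We first show that

$$\sup_{1/2\le t\le1}|\mathcal D^{(N+1)}(t)|\le c(N,P)\,(1+\mathbb E\xi^2).\tag{25}$$

**Gaussian prior.** For $\nu_1=\mathcal N(0,P_1)$, orthogonality gives

$$2\mathcal D'(t)=\frac{\mathbb E\xi^2+tP_1^2}{(1+tP_1)^2}-\mathbb E\mu_2,$$

where $\mu_i$ is the $i$th central moment of the true posterior. The derivatives of the first term satisfy the required bound.

For the second term we follow Guo et al. (2011). The filtering equation gives

$$d\mu_i=(\mu_{i+1}-i\mu_2\mu_{i-1})\,dW+\Big(\tbinom i2\mu_2^2\mu_{i-2}-i\mu_2\mu_i\Big)dt.$$

By induction and Itô's formula, each derivative of $\mathbb E\mu_2$ is the expectation of a fixed polynomial in the $\mu_i$. Since $\xi-m_t$ is the conditionally centered version of $-B(t)/t$,

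$$\mathbb E|\xi-m_t|^i\le(2/\sqrt t)^i\,\mathbb E|G|^i.$$

Jensen's and Hölder's inequalities bound these polynomial expectations uniformly in the law of $\xi$ for $t\ge1/2$.

**Bounded weights.** Let $m^{(i)}$ and $\ell^{(i)}$ be the raw moments of the true and reference posteriors. They satisfy

$$dm^{(i)}=(m^{(i+1)}-m^{(i)}m^{(1)})\,dW,$$

$$d\ell^{(i)}=(\ell^{(i+1)}-\ell^{(i)}\ell^{(1)})\big(dW+(m^{(1)}-\ell^{(1)})\,dt\big).$$

Each derivative of $\mathcal D'$ is thus the expectation of a fixed polynomial in these moments. The $i$th moments have modulus at most $P^{i/2}$, which proves (25).

**Finite differences.** Choose constants $e_0,\dots,e_N$ such that $\sum_ie_i\,g(-i)=g'(0)$ for every polynomial $g$ of degree at most $N$. Taylor's theorem gives

$$\Big|\mathcal D'(1)-\frac1\alpha\sum_{i=0}^Ne_i\,\mathcal D(1-i\alpha)\Big|\le c(N)\,\alpha^N\sup_{1/2\le t\le1}|\mathcal D^{(N+1)}(t)|.$$

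The function $\mathcal D$ is nonnegative and nondecreasing, so $0\le\mathcal D(1-i\alpha)\le\mathcal D(1)$. Together with (25), this proves Lemma 5. □
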